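# The Limits of Independent Link Cutting for Hierarchical Multi-Agent Policy Evaluation on Bidirectional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical methods for multi-agent policy evaluation need only a rooted directed spanning tree, whereas methods with symmetric weights need a connected undirected graph. Ren and Haupt used this freedom to save communication by cutting directed links at random. We bound what such cutting can gain on every network whose links are cut independently, with arbitrary probabilities that agree in the two directions of each link. Let $h$ be the probability that a rooted spanning tree survives directed cutting, and $q$ the probability that connectivity survives undirected cutting with the same probabilities. We prove that $c_1(1-q)^2\le 1-h\le(1-q)^2$ and $h\le c_2q^{1/3}$, with absolute constants $c_1,c_2>0$. Thus the hierarchy squares the failure probability, up to a constant factor, and $h$ tends to 0 or to 1 exactly when $q$ does. Under uniform cutting of a $k$-edge-connected network, the expected fraction of links that can be cut grows by a factor of at most $1+2/k$. These results concern whether convergence is possible, not its rate.

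## 1. Introduction

In multi-agent policy evaluation, agents with private rewards estimate a common value function by exchanging messages over a network. The PD-DistIAG method (Wai et al., 2018) mixes these messages with a doubly stochastic matrix on a connected graph. The hierarchical method PD-H (Ren & Haupt, 2019) uses row and column stochastic matrices, and it works as long as some agent is the root of a directed spanning tree.

Ren and Haupt turn this weaker requirement into a communication saving. They remove 21% of the directed links of an Erdős–Rényi graph at random and observe that PD-H still converges. They argue that removing the same share of undirected edges would disconnect the graph with high probability.

We ask how large this advantage can be on the most favorable network. There are two reasons to expect it to be large. Any of the $N$ agents may serve as the root, and a cut must fail in both directions before it separates the agents completely. The first reason allows a gain of a factor $N$ in the success probability. The second allows the failure probability of every individual link to be squared, which would halve the number of links needed in a dense network.

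We show that neither gain occurs in that form. The success probability obeys a bound that does not involve $N$, and only the *total* failure probability is squared. In particular, no family of bidirectional networks remains rooted with high probability under independent directed cutting while becoming disconnected with high probability under the same undirected cutting.

**Related Work** The spanning tree condition of PD-H comes from the push-pull method (Pu et al., 2018). The closest probabilistic result is that a *prescribed* agent is a root with probability exactly $q$ (Ball, 1980; McDiarmid, 1981). This gives $q\le h\le Nq$. The analysis of cluster popping (Gorodezky & Pak, 2014; Guo & Jerrum, 2019) also bounds $h/q$ by a factor that grows with the network. For the complete digraph, the time at which a spanning tree with a free root appears is known (Bal et al., 2016). Connection events in related oriented models are studied by (Narayanan, 2016; Liu et al., 2026).

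To our knowledge, the size-independent limits on $h$ proved here are new. We borrow the view of sink components as an extremal instance of the local lemma from (Guo & Jerrum, 2019), and the monotonicity behind our easy inequality $1-h\le(1-q)^2$ from (Shearer, 1985; Scott & Sokal, 2005). We also use the counting of acyclic orientations in (Greene & Zaslavsky, 1983) and their reorientation classes and height functions (Pretzel, 1986; Propp, 2002).

**Notation** We write $V=[N]$ and $S^c=V\setminus S$. The subgraph of $G$ induced by $S$ is $G[S]$. We write $\mathbb E[Z;\mathcal A]$ for $\mathbb E[Z\mathbf 1_{\mathcal A}]$.

## 2. Problem Formulation

**Policy Evaluation** The agents share a finite set of sampled transitions and solve

$$\min_{\boldsymbol\theta}\max_{\mathbf w_1,\dots,\mathbf w_N}\ \frac1N\sum_{i=1}^N\Big(\mathbf w_i^\top\widehat{\mathbf A}\boldsymbol\theta-\widehat{\boldsymbol b}_i^\top\mathbf w_i-\tfrac12\mathbf w_i^\top\widehat{\mathbf D}\mathbf w_i\Big)+\frac\rho2\|\boldsymbol\theta\|^2. \tag{1}$$

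Here $\widehat{\mathbf A}$ is invertible, $\widehat{\mathbf D}$ is positive definite, and $\rho\ge0$. The vector $\widehat{\boldsymbol b}_i$ is the average of the sampled features weighted by the private rewards of agent $i$.

**Hierarchical Mixing** With one row per agent, the primal updates of PD-H are

$$\mathbf Z^t=C_1\mathbf Z^{t-1}+C_2(\mathbf F^t-\mathbf F^{t-1}),\qquad \boldsymbol\Theta^{t+1}=R_1\boldsymbol\Theta^t-\gamma_1R_2\mathbf Z^t, \tag{2}$$

where $\mathbf Z^0=\mathbf F^0=0$. Row $i$ of $\mathbf F^t$ averages, over the samples, the most recent primal gradients stored by agent $i$. The dual updates are local.

An arc $i\to j$ means that agent $i$ may pull from agent $j$. We call the weights *admissible* for a digraph if:

- $R_1$ is nonnegative and row stochastic with positive diagonal;
- for $i\ne j$, $(R_1)_{ij}=0$ unless $i\to j$;
- $C_1=R_1^\top$ and $R_2=C_2^\top\in\{I,R_1\}$.

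The last line covers both schemes in the experiments of (Ren & Haupt, 2019).

**Random Link Cutting** Let $p_{ij}\in[0,1]$ be the probability of keeping the link from $i$ to $j$, with $p_{ij}=0$ if the network has no such link. Links are cut once, before the algorithm starts. We compare the digraph $\mathcal D$ left by cutting directed links with the graph $\mathcal G$ left by cutting undirected edges.

## 3. Results and Analysis

We first identify the property on which the algorithm depends.

**Definition 3.1.** *A root of a digraph is a vertex that every vertex can reach. A digraph is rooted if it has a root.*

**Proposition 1.** *A rooted digraph has admissible weights satisfying the network hypotheses (Assumptions 3–4) of (Ren & Haupt, 2019). If a digraph is not rooted, there are rewards for which PD-H does not converge to the saddle point of (1). This holds for all admissible weights, positive step sizes, initial points, and sampling orders that visit every sample infinitely often.*

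All our theorems use the following model.

**Assumption 1.** We have $p_{ij}=p_{ji}$. The digraph $\mathcal D$ contains each arc $i\to j$ independently with probability $p_{ij}$. The graph $\mathcal G$ contains each edge $\{i,j\}$ independently with probability $p_{ij}$.

*Remark* 1. An arc carries one pull and one push message per iteration, and an undirected edge carries two of each. So $\mathcal D$ and $\mathcal G$ have the same expected traffic. No assumption is made on the topology or on the size of the probabilities.

Define

$$h=\mathbb P(\mathcal D\text{ is rooted}),\qquad q=\mathbb P(\mathcal G\text{ is connected}),\qquad s=\mathbb P(\mathcal D\text{ is strongly connected}).$$

These events are the network requirements of hierarchical, symmetric, and directed doubly stochastic mixing, respectively. We can now state the main theorem.

**Theorem 1.** *There is an absolute constant $c_1>0$ such that, under Assumption 1,*

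$$c_1(1-q)^2\le 1-h\le(1-q)^2.$$

This determines the order of the failure probability on each individual network. The upper bound is an equality for $N=2$. The next theorem covers the regime in which success is unlikely.

**Theorem 2.** *There is an absolute constant $c_2$ such that, under Assumption 1, $q\le h\le c_2q^{1/3}$.*

Since $q^2\le s\le q$ (Lemma 1), the two theorems have the following consequence.

**Corollary 1.** *Along any sequence of networks satisfying Assumption 1, if one of $h,q,s$ tends to 0 then all three do. If one of them tends to 1 then all three do.*

*Remark* 2. The proof gives a very small $c_1$, and Section 4 shows that necessarily $c_1\le1/3$. We do not determine the best exponent in Theorem 2. Section 4 shows that the exponent 1 is impossible.

Finally, we bound the share of links that can be saved. Take a network, possibly with parallel links, and keep each link independently with the same probability $p$. Set

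$$\beta_h=\int_0^1h(p)\,dp,\qquad \beta_q=\int_0^1q(p)\,dp,\qquad \beta_s=\int_0^1s(p)\,dp.$$

If the links are cut at independent uniform times in $[0,1]$, each $\beta$ is the expected time at which the corresponding property is lost. We call it the expected fraction of links that can be cut.

**Theorem 3.** *For every $k$-edge-connected network with $N\ge2$,*

$$\beta_h\le\beta_s+\frac2k\,\beta_q\le\Big(1+\frac2k\Big)\beta_q.$$

*For every even $k$, the constant $2/k$ in the first inequality is best possible when parallel links are allowed.*

The idea behind Theorem 2 is as follows. If $h$ is much larger than $q$, a rooted $\mathcal D$ has many strong components, and each is equally likely to be the set of roots. We show that many of these disjoint sets are fairly likely to be connected in an independent copy of $\mathcal G$. Connecting any one of them makes $\mathcal G$ much more likely to be connected, and this forces $q$ to be large.

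For Theorem 1, we use Theorem 2 to show that a disconnected network usually has boundedly many components, each reliable on its own. Two independent failures can then be recombined into one digraph with no root, with bounded overcounting. The proofs are in the Appendix.

## 4. Examples

We apply the results to the two main topologies tested by (Ren & Haupt, 2019).

**Erdős–Rényi Graph** Start from edge probability $1.1\ln N/N$ and cut each directed link with a fixed probability $\beta$. Undirected cutting would give an Erdős–Rényi graph with edge probability $1.1(1-\beta)\ln N/N$. Its connectivity probability tends to 1 for $\beta<1/11$ and to 0 for $\beta>1/11$ (Erdős & Rényi, 1959).

Apply Theorem 2 conditionally on the initial graph, and average using Jensen's inequality. The probability of being rooted has the same threshold, $1/11\approx9.1\%$. So the 21% saving observed at $N=100$ cannot persist as $N\to\infty$.

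**Ring** Let $1-p=z/N$ and $N\to\infty$. We have $q=p^N+N(1-p)p^{N-1}$ and $s=2p^N-p^{2N}+N(1-p)^2p^{2N-2}$. Together with (10) and (11) below, this gives

$$q\to(1+z)e^{-z},\qquad s\to2e^{-z}-e^{-2z},\qquad h\to(2+z^2)e^{-z}-e^{-2z}.$$

In this limit, $(1-h)/(1-q)^2\to1/3$ as $z\to0$, and $h/q\sim\ln(1/q)$ as $z\to\infty$.

Also $\beta_q=2/(N+1)$, so Theorem 3 gives $\beta_h\le4/(N+1)$. The 25% saving that Ren and Haupt obtain on rings uses a designed pattern of cuts. Designed patterns lie outside Assumption 1, and on large rings random cutting cannot match them.

## References

Bal, D., Bennett, P., Cooper, C., Frieze, A., and Prałat, P. Rainbow arborescence in random digraphs. *Journal of Graph Theory*, 2016.

Ball, M. O. Complexity of network reliability computations. *Networks*, 10, 1980.

Dilworth, R. P. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51, 1950.

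Erdős, P. and Rényi, A. On random graphs I. *Publicationes Mathematicae Debrecen*, 6, 1959.

Gorodezky, I. and Pak, I. Generalized loop-erased random walks and approximate reachability. *Random Structures & Algorithms*, 44, 2014.

Greene, C. and Zaslavsky, T. On the interpretation of Whitney numbers through arrangements of hyperplanes, zonotopes, non-Radon partitions, and orientations of graphs. *Transactions of the AMS*, 280, 1983.

Guo, H. and Jerrum, M. A polynomial-time approximation algorithm for all-terminal network reliability. *SIAM Journal on Computing*, 48, 2019.

Harris, T. E. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

Liu, Y., Rolla, L. T., and Shi, Y. Percolation on bidirected graphs. *arXiv:2610.28762*, 2026.

McDiarmid, C. General percolation and random graphs. *Advances in Applied Probability*, 13, 1981.

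Narayanan, B. Connections in randomly oriented graphs. *arXiv:1609.01003*, 2016.

Pretzel, O. On reorienting graphs by pushing down maximal vertices. *Order*, 3, 1986.

Propp, J. Lattice structure for orientations of graphs. *arXiv:math/0209005*, 2002.

Pu, S., Shi, W., Xu, J., and Nedić, A. A push-pull gradient method for distributed optimization in networks. *arXiv:1803.07588*, 2018.

Ren, J. and Haupt, J. A communication efficient hierarchical distributed optimization algorithm for multi-agent reinforcement learning. In *Real-world Sequential Decision Making Workshop at ICML*, 2019.

Russo, L. On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56, 1981.

Scott, A. D. and Sokal, A. D. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics*, 118, 2005.

Shearer, J. B. On a problem of Spencer. *Combinatorica*, 5, 1985.

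Wai, H.-T., Yang, Z., Wang, Z., and Hong, M. Multi-agent reinforcement learning via double averaging primal-dual optimization. In *Advances in Neural Information Processing Systems*, 2018.

## A. Lemmata to Prove Theorems 1 and 2

By continuity, we assume $0<p_{ij}<1$ for all $i\ne j$ in Appendices A–D. Lemma 1 does not need this restriction.

**Blocks** A *block* is a strong component of $\mathcal D$. A set is *closed* if no arc leaves it. A *sink* is a closed block, and a *source* is a block that no arc enters. Let $m$ be the number of blocks and $X$ the number of sinks. Then $\mathcal D$ is rooted if and only if $X=1$, and in that case we call the sink the *root block*.

For nonempty $S$, let $q(S),h(S),s(S)$ be the three probabilities for the network induced on $S$. Put

$$a(S,T)=\prod_{i\in S,\,j\in T}(1-p_{ij}),\qquad a(S)=a(S,S^c),\qquad \mu(S)=a(S)s(S),$$

$$g(S)=\mathbb P(\text{every vertex reaches }S\text{ in }\mathcal D),\qquad \psi=\ln(1/q).$$

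The set $S$ is a sink with probability $\mu(S)$. This event depends only on arcs with tail in $S$, so these events are independent for disjoint sets. Likewise, $S$ is a source with probability $\mu(S)$, and it is the root block with probability $\mu(S)g(S)$. For a partition $\pi$ of a vertex set, $a(\pi)$ is the product of $1-p_{ij}$ over unordered pairs in different parts.

**Peeling** Let $U_0=V$. While $U_j\ne\emptyset$, let $K_j$ be the set of vertices that reach the *pivot* $\min U_j$ in $\mathcal D[U_j]$, and put $U_{j+1}=U_j\setminus K_j$. Every $U_j$ is closed. Let $Y$ be the number of parts, so that $U_Y=\emptyset$.

**Skeleton** The *skeleton* of $\mathcal D$ records the blocks, the arcs inside blocks, and the unordered pairs of vertices in different blocks that carry an arc. It determines a simple graph $H$ on the blocks, in which two blocks are adjacent if an arc joins them.

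The first lemma collects known facts (McDiarmid, 1981; Greene & Zaslavsky, 1983).

**Lemma 1.**

*(a) The partition $\{K_j\}$ has the law of the component partition of $\mathcal G$. Each vertex is a root with probability $q$, and $g(S)$ is the probability that every component of $\mathcal G$ meets $S$. Moreover, $q(S)^2\le s(S)\le q(S)$.*

*(b) For fixed sets $T_1,\dots,T_j$, the event $\{U_1=T_1,\dots,U_j=T_j\}$ does not depend on the arcs inside $T_j$.*

*(c) Given the skeleton, $\mathcal D$ induces a uniformly random acyclic orientation of $H$, and all blocks are equally likely to be the root block. The conditional law of $Y$ is unchanged if pivots are chosen according to any other fixed order of the blocks.*

**Lemma 2.** *Let $P_2=\mathbb E\binom X2=\sum\mu(S)\mu(T)$, where the sum is over unordered pairs of disjoint nonempty sets.*

*(a) $\sum_{S\not\ni1}\mu(S)\le\psi$, and $\sum_S\mu(S)\le1+\psi$.*

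*(b) $1-h\le(1-q)^2$.*

*(c) $\mathbb P(X>x)\le2^{-x}/q$ for every integer $x\ge1$.*

*(d) $qP_2\le1-h\le P_2$.*

The next two lemmata are the main steps toward Theorem 2.

**Lemma 3.** *For all integers $M\ge2$ and $x\ge1$,*

$$\mathbb P\big(\mathcal D\text{ is rooted},\ m\le M,\ Y>11x\log_2^2M\big)\le3\cdot2^{-x}/q.$$

Call $S$ *influential* if $g(S)\ge4q$. Supersets of influential sets are influential.

**Lemma 4.** *If $S_1,\dots,S_n$ are disjoint influential sets, then $\sum_iq(S_i)g(S_i)\le2q\psi$.*

Call a nonempty set $S$ *$L$-robust* if $q(S)\ge1/L$. Call a graph *$L$-tame* if it has at most $L$ components and their vertex sets are all $L$-robust. The last lemma is derived from Theorem 2 and is used only for Theorem 1.

**Lemma 5.**

*(a) For all $\epsilon,\eta\in(0,1)$ there is an integer $L=L(\epsilon,\eta)$ such that every network with $q\ge\epsilon$ satisfies*

$$\mathbb P(\mathcal G\text{ is not }L\text{-tame})\le\eta(1-q)+2(1-h).$$

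*(b) There is an absolute constant $L_0\ge1$ with the following property. Let $\mathcal C$ be the family of sets $S$ such that $S$ and $S^c$ are both $L_0$-robust. If $q\ge1/2$, then*

$$\sum_{S\in\mathcal C}a(S)\ge\tfrac34(1-q)-2(1-h).$$

## B. Proof of Lemmata 1–4

**Proof of Lemma 1.** List the parts of a partition $\pi$ by their least elements. Peeling produces $\pi$ exactly when the least element of each part is a root of that part and no arc goes from a later part to an earlier one. The same description of the first $j$ steps proves (b).

Thus peeling produces $\pi$ with probability $a(\pi)\prod_{K\in\pi}\vec q(K)$, where $\vec q(K)$ is the probability that $\min K$ is a root of $\mathcal D[K]$. The components of $\mathcal G$ form $\pi$ with probability $a(\pi)\prod_{K\in\pi}q(K)$. Both expressions sum to 1. By induction on $N$ they agree for all $\pi\ne\{V\}$, so they also agree for $\{V\}$.

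Relabeling gives the claim for every vertex. Setting $p_{ij}=1$ inside $S$ gives the claim about $g(S)$. Strong connectivity is the intersection of the increasing events "all vertices reach $v$" and "$v$ reaches all vertices", each of probability $q$. Increasing events are positively correlated (Harris, 1960), so $q^2\le s\le q$. This applies to every induced network and proves (a).

Digraphs with a given skeleton correspond bijectively to acyclic orientations of $H$. They have equal probabilities because $p_{ij}=p_{ji}$. Let $\kappa(H,b)$ count the acyclic orientations whose only sink is $b$. For any order of $V(H)$, the number of acyclic orientations that peel into a partition $\pi$ of $V(H)$ is

$$\prod_{K\in\pi}\kappa(H[K],\text{first element of }K).$$

The sum over $\pi$ counts all acyclic orientations, so it does not depend on the order. Induction on $|V(H)|$ now shows that $\kappa(H,b)$ does not depend on $b$. Hence no term depends on the order, which proves (c). ∎

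**Proof of Lemma 2.** All vertices reach $W$ if and only if all sinks meet $W$. So for nonempty $W$ and $v\notin W$,

$$g(W\cup\{v\})-g(W)=\sum_{S\ni v,\ S\cap W=\emptyset}\mu(S)\,g(W\cup S).$$

Write $\tau(W,v)=g(W)/g(W\cup\{v\})$. Then

$$1-\tau(W,v)=\sum_{S\ni v,\ S\cap W=\emptyset}\mu(S)\,\frac{g(W\cup S)}{g(W\cup\{v\})}. \tag{3}$$

We claim that $\tau(W,v)$ is nondecreasing in $W$, and use downward induction on $|W|$. Each ratio in (3) is a product of factors $1/\tau(W',v')$ with $W'\supsetneq W$. By induction, enlarging $W$ either removes a term of (3) or does not increase it. This proves the claim. It follows that each ratio in (3) lies between 1 and $g(S)/g(\{v\})=g(S)/q$.

Let $\tau_l=\tau([l],l+1)$ for $1\le l<N$. Then $\prod_l\tau_l=q$, so $1-q\le\sum_l(1-\tau_l)\le\psi$. Summing (3) over $l$ gives

$$\sum_{S\not\ni1}\mu(S)\le\sum_l(1-\tau_l)\le\sum_{S\not\ni1}\frac{\mu(S)g(S)}q=\frac{h-q}q.$$

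Since at most one sink contains vertex 1, this proves (a). It also gives $h\ge q(2-q)$, which is (b).

Let $X'$ count the sinks that avoid vertex 1. Expanding $2^{X'}$ over families of disjoint sinks gives $\mathbb E2^{X'}\le\prod_{S\not\ni1}(1+\mu(S))\le1/q$. Markov's inequality yields (c).

Finally, $\mathbb P(X=2)=\sum\mu(S)\mu(T)g(S\cup T)\ge qP_2$, and $\mathbb P(X\ge2)\le P_2$. This proves (d). ∎

**Proof of Lemma 3.** A rooted digraph has a connected $H$. So condition on a skeleton with $H$ connected and $m\le M$, and put $\ell=\log_2M$. The *width* of an acyclic orientation is the largest size of a set of vertices none of which reaches another.

*Step 1: large width forces many sinks.* For an orientation $O$, let $\sigma_O(b,b')$ be the indicator of $b\to b'$. Call acyclic orientations $O,O'$ equivalent if some $\xi:V(H)\to\mathbb Z$ satisfies

$$\sigma_O(b,b')-\sigma_{O'}(b,b')=\xi(b')-\xi(b)\quad\text{for all adjacent }b,b'. \tag{4}$$

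Fix an equivalence class, a reference orientation in it, and a vertex $b_0$. Applying (4) to the reference orientation and a member $O$ defines a unique height function $\xi_O$ with $\xi_O(b_0)=0$. It satisfies $|\xi_O|\le m-1$.

A member of the class is determined by its sinks and their heights. Indeed, suppose $O$ and $O'$ agree in these data. By (4), $\xi_{O'}-\xi_O$ is nondecreasing along the arcs of $O$. It vanishes at the sinks, so it is nonpositive everywhere. By symmetry it is zero. Hence at most $(2M^2)^x\le M^{3x}$ members of the class have at most $x$ sinks.

Suppose a member $O$ has a set $A$ of more than $5x\ell$ mutually unreachable vertices. For nonempty $B\subseteq A$, let $T_B$ be the set reachable from $B$. These closed sets are distinct, since $T_B\cap A=B$. Reversing all arcs that enter $T_B$ gives an acyclic orientation equivalent to $O$, with $\xi=\mathbf 1_{T_B}$. These orientations are distinct because $H$ is connected.

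Such a class therefore has at least $M^{5x}-1\ge2M^{3x}$ members, and at least half of them have more than $x$ sinks. By Lemma 1(c),

$$\mathbb P(\text{width}>5x\ell\mid\text{skeleton})\le2\,\mathbb P(X>x\mid\text{skeleton}). \tag{5}$$

*Step 2: small width forces few pivots.* By Lemma 1(c), we may compute the conditional law of $Y$ using an independent, uniformly random order of the blocks. Fix an orientation of width at most $5x\ell$. Its vertices split into at most $5x\ell$ chains, each totally ordered by reachability (Dilworth, 1950).

A pivot precedes, in the random order, every other vertex that it reaches. So the number of pivots in a chain of size $n$ is at most the number of records of a uniform permutation of length $n$. This count $Q$ is a sum of independent Bernoulli variables with means $1,1/2,\dots,1/n$. Hence $\mathbb E2^Q=n+1\le M^2$.

The counts for different chains are independent, so $\mathbb E2^Y\le2^{10x\ell^2}$. Thus $Y>11x\ell^2$ has probability at most $2^{-x}$. Add (5), average over skeletons, and apply Lemma 2(c). ∎

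**Proof of Lemma 4.** Let $Q$ count the indices $i$ for which $\mathcal G[S_i]$ is connected. These events are independent. By Lemma 1(a),

$$\bar Q:=\mathbb E[Q\mid\mathcal G\text{ connected}]=\sum_i\frac{q(S_i)g(S_i)}q\ge4\sum_iq(S_i).$$

Jensen's inequality gives

$$e^{\bar Q}\le\frac{\mathbb Ee^Q}q\le\exp\Big(\psi+(e-1)\sum_iq(S_i)\Big)\le e^{\psi+\bar Q/2}.$$

Hence $\bar Q\le2\psi$. ∎

## C. Proof of Theorem 2

The inequality $q\le h$ follows from Lemma 1(a). All implied constants below are absolute.

**Reduction to one scale.** Rank the blocks by their least elements. Let $\mathcal R$ be the event that $\mathcal D$ is rooted and its root block is influential and has rank greater than $m/2$.

By Lemma 1(c), $\mathcal D$ is rooted with a root block of such rank with probability at least $h/2$. By Lemma 2(a), a root block that is not influential occurs with probability at most $4q\sum_S\mu(S)\le4q(1+\psi)$. Put $M_0=h/(4q)$. Lemma 1(c) also gives

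$$\mathbb P(\text{rooted},\ m\le M_0)=\mathbb E[m;\ 1\text{ is a root},\ m\le M_0]\le M_0q=h/4.$$

Therefore

$$\frac h4\le4q(1+\psi)+\sum_M\mathbb P(\mathcal R_M),\qquad \mathcal R_M=\mathcal R\cap\{M/2\le m<M\}, \tag{6}$$

where $M$ runs over the powers of two with $M\ge2$ and $M>M_0$.

**The last peeled set.** Fix such an $M$, and put $x=\lceil\log_2(M/q^2)\rceil$ and $J=11x\log_2^2M$. For nonempty $U$, let $\mathcal E_U$ be the event that:

- $U=U_j$ for some $0\le j<J$;
- every vertex reaches $U$;
- at least $M/4-1$ blocks lie outside $U$.

When $U$ is closed, the blocks outside $U$ are those of $\mathcal D[U^c]$. So by Lemma 1(b), $\mathcal E_U$ is independent of $\mathcal D[U]$. Write $\lambda(U)=\mathbb P(\mathcal E_U)$. Then

$$\sum_U\lambda(U)\le J,\qquad\lambda(U)\le a(U)g(U). \tag{7}$$

The second bound holds because "$U$ is closed" and "every vertex reaches $U$" are independent events.

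Suppose $\mathcal R_M$ occurs and $Y\le J$. Let $U=U_{Y-1}$. This set is closed, so it contains the root block and is influential. Every vertex of $U$ reaches $\min U$, so $\min U$ lies in the root block. Hence all blocks of smaller rank lie outside $U$. Thus $\mathcal E_U$ occurs and $\min U$ is a root of $\mathcal D[U]$. By Lemma 3,

$$\mathbb P(\mathcal R_M)\le\frac{3q}M+{\sum_U}'\lambda(U)q(U),$$

where the prime restricts the sum to influential sets.

**Many disjoint influential sets.** If $\mathcal E_U$ occurs and $\mathcal D[U]$ is strongly connected, then $U$ is the root block and $m\ge M/4$. By Lemma 1(a) and (c),

$$\mathbb P(\text{rooted},\ U\text{ is a block})=\mathbb E[m;\ U\text{ is the root block}]\ge\frac M4\lambda(U)q(U)^2.$$

Apply Lemma 4 to the influential blocks of each rooted outcome, and average. This gives

$$\frac M4{\sum_U}'\lambda(U)q(U)^3g(U)\le2hq\psi.$$

By (7) we may replace $g(U)$ here by $\lambda(U)/a(U)$. Also $\sum_Ua(U)q(U)^2\le\sum_U\mu(U)\le1+\psi$. Hölder's inequality now yields

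$$\begin{aligned}{\sum_U}'\lambda(U)q(U)&\le\Big({\sum_U}'\frac{\lambda(U)^2q(U)^3}{a(U)}\Big)^{1/5}\Big(\sum_Ua(U)q(U)^2\Big)^{1/5}\Big(\sum_U\lambda(U)\Big)^{3/5}\\&\le\Big(\frac{8hq\psi(1+\psi)J^3}M\Big)^{1/5}=\mathcal O\Big(\big(hq/M\big)^{1/5}\log_2^3(M/q)\Big).\end{aligned}$$

**Summation.** The smallest $M$ in (6) satisfies $h/(4q)<M\le2/q$, so $hq/M\le4q^2$. Summing over powers of two gives

$$h=\mathcal O\big(q^{2/5}\log_2^3(2/q)\big)=\mathcal O(q^{1/3}).\qquad∎$$

## D. Proof of Lemma 5 and Theorem 1

Write $u=1-q$ and $u(S)=1-q(S)$. By Theorem 2, there is an absolute $\alpha\in(0,1/2]$ such that $q(S)<\alpha$ implies $h(S)\le1/2$.

**Proof of Lemma 5.** We may assume $\epsilon\le\alpha$, and we take $L\ge1/\epsilon$. By Lemma 1(a), it suffices to study the peeling partition.

Call a peeling *regular* if $q(U_j)\ge\epsilon$ for every nonempty $U_j$. At the first violation, $\mathcal D[U_j]$ has at least two sinks with conditional probability at least $1/2$, by Lemma 1(b). These are sinks of $\mathcal D$ because $U_j$ is closed. So the peeling is irregular with probability at most $2(1-h)$.

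Let $t_j$ be the probability that $U_0,\dots,U_j$ are nonempty and all have $q(\cdot)\ge\epsilon$. Given $U_j=U$, the next set is empty with probability $q(U)$. Hence $t_j\le u(1-\epsilon)^{j-1}$ for $j\ge1$.

Now condition on a history with $U_j=U$ and $q(U)\ge\epsilon$. Consider the event that $K_j$ is not $L$-robust, while $U_{j+1}$ is nonempty with $q(U_{j+1})\ge\epsilon$. Its conditional probability is at most

$$\frac1L\sum_Aa(A,U\setminus A)\le\frac1{L\epsilon^2}\sum_Aa(A,U\setminus A)s(A)\le\frac{\ln(1/q(U))}{L\epsilon^2}\le\frac{u(U)}{L\epsilon^3}. \tag{8}$$

Here $A$ ranges over nonempty subsets of $U\setminus\{\min U\}$ with $q(A)\ge\epsilon$. The middle inequality is Lemma 2(a) for the network on $U$.

The last part of a regular peeling is $L$-robust. So a regular peeling that is not $L$-tame occurs with probability at most

$$t_L+\frac{u+\sum_{j\ge1}t_j}{L\epsilon^3}\le u\Big((1-\epsilon)^{L-1}+\frac2{L\epsilon^4}\Big).$$

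This is at most $\eta u$ for large $L$, which proves (a).

For (b), take $\epsilon=\alpha$ and $L_0=\lceil4/\alpha^3\rceil$. With probability at least $u-2(1-h)$, the set $U_1$ is nonempty and $q(U_1)\ge\alpha$. Requiring also that $K_0$ be $L_0$-robust removes at most $u/4$, by (8). Since $\mathbb P(U_1=S)\le a(S)$, part (b) follows. ∎

**Proof of Theorem 1.** The upper bound is Lemma 2(b). For the lower bound, fix the absolute constants

$$\eta=\frac1{256L_0^2},\qquad L=L(1/L_0,\eta),\qquad\Lambda=96L_0^2+16\cdot4^LL^2,\qquad c_1=\frac1{8\Lambda}.$$

We use induction on $N$, the case $N=1$ being trivial. It suffices to prove

$$1-h\ge4c_1u^2\quad\text{whenever }q\ge1/2. \tag{9}$$

Indeed, if $q<1/2$, increase the $p_{ij}$ continuously until $q=1/2$. This cannot decrease $h$, so (9) gives $1-h\ge c_1\ge c_1u^2$ for the original network.

Assume $q\ge1/2$. We may also assume $1-h\le u/4$, since otherwise (9) is immediate. Lemma 5(b) then gives $\sum_{S\in\mathcal C}a(S)\ge u/4$. The family $\mathcal C$ is closed under complements, and every $S\in\mathcal C$ satisfies

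$$a(S)\le L_0^2\min\{\mu(S),\mu(S^c)\}.$$

Fix $S\in\mathcal C$, and call $\mathcal G[S]$ and $\mathcal G[S^c]$ the two *sides*. If $\mathcal G$ is disconnected, at least one of the following occurs:

1. Some component of $\mathcal G$ misses $S$ or misses $S^c$.
2. One side is not $L$-tame and the other is disconnected.
3. Both sides are $L$-tame, and some component $A$ of $\mathcal G[S]$ has no edge to some component $B$ of $\mathcal G[S^c]$.

To see this, note that Case 1 holds if either side is connected. If both sides are tame and all pairs $A,B$ are joined, then $\mathcal G$ is connected.

Let $\Sigma_i=\sum_{S\in\mathcal C}a(S)\,\mathbb P(\text{Case }i\text{ for }S)$. Then $u^2/4\le\Sigma_1+\Sigma_2+\Sigma_3$.

*Case 1.* By Lemma 1(a), some component misses $S$ with probability $1-g(S)\le\sum_{T\subseteq S^c}\mu(T)$. The same holds with $S$ and $S^c$ exchanged. Hence $\Sigma_1\le4L_0^2P_2$.

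*Case 2.* The two sides are independent. By Lemma 5(a), the probability of this case is at most

$$2\eta\,u(S)u(S^c)+2\big[(1-h(S))+(1-h(S^c))\big].$$

Use $2u(S)u(S^c)\le u(S)^2+u(S^c)^2$ and the induction hypothesis on both sides. This gives

$$\Sigma_2\le2L_0^2\Big(2+\frac\eta{c_1}\Big)\sum_{\emptyset\ne T\ne V}\mu(T)\big(1-h(T^c)\big).$$

Each summand is the probability that $T$ is a source and $\mathcal D[T^c]$ has at least two sinks. On this event $T^c$ is closed, so $X\ge2$. Let $X^*$ be the number of sources, which has the same law as $X$. The sum is at most

$$\mathbb E[X^*;X\ge2]\le\mathbb P(X\ge2)+\mathbb E[X^*-1]\le2P_2.$$

Hence $\Sigma_2\le4L_0^2(2+\eta/c_1)P_2$.

*Case 3.* Let $\pi$ be the partition of $V$ into the components of the two sides, and let $\pi'=\pi\setminus\{A,B\}$. For given $S,\pi,A,B$, the probability of this outcome multiplied by $a(S)$ is

$$a(\pi)\,a(A,B)\prod_{K\in\pi}q(K)=a(A)q(A)\cdot a(B)q(B)\cdot a(\pi')\prod_{K\in\pi'}q(K).$$

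Since $A$ is $L$-robust, $a(A)q(A)\le L\mu(A)$, and likewise for $B$. For fixed $A,B$, the factors $a(\pi')\prod_{K\in\pi'}q(K)$ sum to at most 1. They are the probabilities of the component partitions of $\mathcal G[V\setminus(A\cup B)]$.

Each $\pi$ has at most $2L$ parts, so it arises from at most $4^L$ sets $S$. Summing over ordered pairs $(A,B)$ gives $\Sigma_3\le2\cdot4^LL^2P_2$.

Finally, $P_2\le2(1-h)$ by Lemma 2(d). Adding the three cases gives

$$u^2\le\Big(\Lambda+\frac{32L_0^2\eta}{c_1}\Big)(1-h)=\frac{1-h}{4c_1},$$

which is (9). ∎

## E. Proof of Theorem 3

Let $k_{ij}$ be the number of edges joining $i$ and $j$, so that $p_{ij}=1-(1-p)^{k_{ij}}$. The probability $q$ is affine in $p_{ij}$ and equals $g(\{i,j\})$ at $p_{ij}=1$. The chain rule therefore gives a form of the formula of (Russo, 1981):

$$(1-p)q'(p)=\sum_{i<j}k_{ij}\big(g(\{i,j\})-q\big).$$

Let $\delta_{ij}$ be the probability that all vertices reach $\{i,j\}$ but neither $i$ nor $j$ is a root. Since $j$ is a root with probability $q$,

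$$g(\{i,j\})-q=\mathbb P(i\text{ is a root and }j\text{ is not})+\delta_{ij}.$$

Let $\partial$ be the number of edges of the original network that leave the root block. Summing over ordered pairs gives

$$2(1-p)q'(p)=\mathbb E[\partial;\ \mathcal D\text{ is rooted}]+\sum_{i\ne j}k_{ij}\delta_{ij}. \tag{10}$$

If $\mathcal D$ is rooted but not strongly connected, then $\partial\ge k$. Hence $k(h-s)\le2(1-p)q'(p)$. Since $q(0)=0$, integration by parts gives $\int_0^1(1-p)q'(p)\,dp=\beta_q$. This proves the first inequality, and $s\le q$ gives the second.

For sharpness, fix an even $k$ and take a ring in which neighbors are joined by $k/2$ edges. A proper root block is an interval, so the expectation in (10) equals $k(h-s)$.

Put $y=(1-p)^{k/2}$. For neighbors $i,j$, the event defining $\delta_{ij}$ requires all arcs between them to be absent. So $\delta_{ij}\le y^2g(\{i,j\})$. Here $g(\{i,j\})$ is the probability that at most one of the other $N-1$ bundles of edges fails. Therefore

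$$\frac1k\sum_{i\ne j}k_{ij}\delta_{ij}\le Ny^2(1+Ny)(1-y)^{N-2}. \tag{11}$$

The substitution $y=z/N$ shows that the integral of (11) over $p$ is $\mathcal O_k(N^{-1-2/k})$. On the other hand, $\beta_q\ge\int_0^1(1-y)^N\,dp=\Omega_k(N^{-2/k})$. Hence $(\beta_h-\beta_s)/\beta_q\to2/k$. ∎

## F. Proof of Proposition 1

If the digraph is rooted, give every arc and every self-loop a positive weight in $R_1$. The information flow graphs of $R_1$ and $C_1^\top$ then coincide and contain a spanning tree. The matrices $R_1$ and $R_2$ share a stationary left eigenvector. Together with admissibility, these are the hypotheses in question.

Otherwise, choose agents $i$ and $j$ in different sinks. Choose rewards with $\widehat{\boldsymbol b}_i=-\widehat{\boldsymbol b}_j\ne0$ and $\widehat{\boldsymbol b}_l=0$ for all other $l$. The saddle point of (1) is $\boldsymbol\theta^*=0$, $\mathbf w_l^*=-\widehat{\mathbf D}^{-1}\widehat{\boldsymbol b}_l$.

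Suppose PD-H converges to it. Then $\mathbf F^t\to\mathbf F^*=(\mathbf e_i-\mathbf e_j)\mathbf f^\top$, where $\mathbf f=\widehat{\mathbf A}^\top\mathbf w_i^*\ne0$. Since $R_1$ has positive diagonal, $R_1^t$ converges geometrically to a stochastic matrix $\Pi$, and $R_2\Pi=\Pi R_2=\Pi$. Unrolling (2) gives

$$\mathbf Z^t=\Pi^\top\mathbf F^t+\sum_{l=1}^t\big(R_2R_1^{t-l}-\Pi\big)^\top(\mathbf F^l-\mathbf F^{l-1})\ \longrightarrow\ \Pi^\top\mathbf F^*.$$

Since $\boldsymbol\Theta^t\to0$, (2) forces $R_2\Pi^\top\mathbf F^*=0$. Multiplying by $\Pi$ gives $\Pi\Pi^\top\mathbf F^*=0$, and hence $\Pi^\top\mathbf F^*=0$. So rows $i$ and $j$ of $\Pi$ are equal. But they are probability vectors supported on different sinks, a contradiction. ∎
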